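\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{The price of accuracy\\ in threshold stopping for max-stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold stopping simulates a max-stable process by truncating its spectral representation, and is in general only approximate. For sample-continuous processes on a compact set, we turn the bounds of Oesting and Strokorb on the mean running time and on the mean number of missed extremal functions into identities, valid for every spectral process and threshold. We also bound from below the error probability of any stopping rule. For Brown-Resnick processes with variogram $|h/s|^\alpha$, $0<\alpha<2$, on a regular grid of $N$ sites in $[0,1]^d$, we show that sum-normalized threshold stopping needs on average $(C+o(1))(\log 1/\eps)^{d/\alpha}$ Gaussian vectors to reach error probability $\eps\to0$, provided this number is $o(N)$, and we identify $C$. The extremal functions algorithm, run on any fixed subset of the grid, needs at least a multiple of $\min\{N,\eps^{-b}\}$, for every $b<2d/\alpha$. For arbitrary variograms on finite sets we give a closed-form threshold that guarantees a prescribed error probability.
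\end{abstract}

\section{Introduction}

Risk assessments for spatial extremes often rest on a large number of simulations from a fitted max-stable process. Exact samples on $N$ sites can be obtained by the sum-normalized algorithm of Dieker and Mikosch \cite{dm} (DM), or from an average of $N$ spectral functions by the extremal functions algorithm \cite{deo} (EF). The sup-normalized algorithm \cite{osz} needs fewer functions, but these are hard to generate. For Brown-Resnick processes on a fixed compact set, the record breakers approach \cite{lbdm} uses $o(N^\delta)$ Gaussian vectors for every $\delta>0$. A simple alternative is to stop the series at a moderate threshold, following Schlather \cite{schlather}, and to accept a small probability of error.

The trade-off involved has been examined by Oesting and Strokorb \cite{os}. They bound the mean stopping time from below, with equality when the spectral process never exceeds the threshold, the case treated earlier in \cite{ord,osz}. They also bound the mean number of missed extremal functions from above. In their numerical study, DM is inferior to EF for exact simulation but far superior once an error probability of $0.01$ is tolerated. They anticipate a critical tolerance at which the ranking changes, and they point out that it is not known when to stop the DM algorithm.

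The present article replaces these two bounds by identities and adds an upper bound on the mean stopping time that cannot be improved in general. We then show that the mean excess of the spectral process over the threshold governs the trade-off for all stopping rules. For Brown-Resnick processes with power variograms on regular grids, we determine the decay of the DM error, including the constant in the exponent, and prove that the error of EF on a subset of sites decays at best polynomially. This explains the numerical finding for these processes and places the critical tolerance at $\exp\{-\Theta(N^{\alpha/d})\}$.

The DM error depends on the ratio of the maximum to the average of a log-Gaussian field. The closest estimate known to us is due to Bisewski and Jasnovidov \cite[Theorem 2.3]{bj}, who bound the tail of the analogous ratio on the real line by $C_1\exp(-C_2\log^2\tau)$. On the cube we obtain the exact rate, which is of order $\tau^{\alpha/d}$. Comparing a log-normal sum with a weighted geometric mean, as we do, is a familiar device for left tails \cite{gt}. Related variational problems for time integrals of exponentiated Gaussian Volterra processes appear in \cite{jopz}.

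Section~\ref{sec:setting} recalls the algorithms. Section~\ref{sec:general} contains the general results and Section~\ref{sec:BR} those for Brown-Resnick processes. Section~\ref{sec:disc} discusses their use and their limits. All proofs are collected in Appendix~\ref{app}.

\section{The simulation approaches}\label{sec:setting}

Let $K$ be a compact metric space and $V$ a non-negative sample-continuous process on $K$ with $\EE V(x)=1$ for all $x$ and $\EE\|V\|_\infty<\infty$. Let $\Gamma_1<\Gamma_2<\dots$ be the arrival times of a unit rate Poisson process, marked with independent copies $V_j$ of the \emph{spectral process} $V$. We put
\[
Z^{(n)}=\max_{j\le n}\Gamma_j^{-1}V_j,\qquad Z=\max_{j\ge1}\Gamma_j^{-1}V_j .
\]
Every sample-continuous max-stable process with unit Fr\'echet margins has this form. The constant
\[
\kappa=\EE\{1/\inf_{x\in K}Z(x)\}\ge 1
\]
is finite \cite[Theorem 2.2]{de}. A function $\Gamma_j^{-1}V_j$ is \emph{extremal} if it is strictly larger than all the others at some point of $K$.

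\paragraph{Threshold stopping.} For a threshold $\tau>0$, the algorithm returns $Z^{(T_\tau)}$, where
\[
T_\tau=\min\{n\ge1:\ \Gamma_{n+1}^{-1}\tau<\inf_{x\in K}Z^{(n)}(x)\}.
\]
As in \cite{os}, we measure efficiency by $\EE T_\tau$, and accuracy by $\cP_\tau=\PP\{Z^{(T_\tau)}\ne Z\}$ and by the number $M_\tau$ of extremal functions with index $j>T_\tau$. Clearly $T_\tau$ is non-decreasing and $\cP_\tau$ is non-increasing in $\tau$. We shall need the mean excesses
\[
\Psi(\tau)=\EE(\|V\|_\infty-\tau)_+,\qquad \psi(\tau)=\sup_{x\in K}\EE(V(x)-\tau)_+\le\Psi(\tau).
\]

\paragraph{Sum-normalization.} Let $K$ consist of $N$ sites, let $Y$ be a positive spectral process for $Z$, and write $\bar Y=N^{-1}\sum_{x\in K}Y(x)$. The DM algorithm is threshold stopping with the equivalent spectral process $V$ defined by
\begin{equation}\label{eq:DM}
\EE F(V)=\EE\{\bar Y\,F(Y/\bar Y)\},\qquad F\ge0\text{ measurable},
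\end{equation}
see \cite{dm,deo}. Since $V\le N$, it is exact for $\tau=N$.

\paragraph{Extremal functions.} Run on a fixed subset $D$ of the finite set $K$, the EF algorithm returns the maximum $Z^D$ of those functions that attain $Z$ at some site of $D$. It simulates $|D|$ spectral functions on average \cite{deo}. Its error probability is $\cP_D=\PP\{Z^D\ne Z\text{ on }K\}$.

\section{Properties of threshold stopping}\label{sec:general}

The results of this section rest on the observation that the algorithm stops at the same moment if $V$ is replaced by $\min(V,\tau)$. Accordingly, we define
\[
Z^{[\tau]}=\max_{j\ge1}\Gamma_j^{-1}\min(V_j,\tau),\qquad S_\tau=\tau/\inf_{x\in K}Z^{[\tau]}(x).
\]

\subsection{Efficiency}

Proposition~5.1 of \cite{os} gives the bound $\EE T_\tau\ge\tau\kappa$. The entire law of $T_\tau$ can in fact be described.

\begin{theorem}\label{thm:cost}
For every $V$ and every $\tau>0$ the following hold.
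\begin{enumerate}
\item[(a)] Let $U_j$ be independent uniform variables on $(0,1)$, independent of the $V_j$. Then $T_\tau$ has the law of the smallest $n$ for which the sets $\{x:V_j(x)>\tau U_j\}$, $j\le n$, cover $K$.
\item[(b)] Almost surely, $T_\tau=|\{j:\Gamma_j\le S_\tau\}|$ and $S_\tau=\max\{\Gamma_{T_\tau},\tau/\inf_K Z^{(T_\tau)}\}$. Moreover,
\[
\EE T_\tau=\tau\,\EE\{1/\inf_{x\in K}Z^{[\tau]}(x)\}<\infty .
\]
\item[(c)] If $\kappa\psi(\tau)<1$, then
\[
\tau\kappa\ \le\ \EE T_\tau\ \le\ \frac{\tau\kappa}{1-\kappa\psi(\tau)}.
\]
The upper bound is attained whenever the paths of $V$ are constant.
\end{enumerate}
\end{theorem}

Part (c) confirms the expectation in \cite{os} that the lower bound is nearly sharp. Given $\kappa$, its relative error is controlled by the one-dimensional margins of $V$ alone.

\subsection{Accuracy}

The random time $S_\tau$ also determines the error. Below, $\EE_V$ denotes the expectation over a copy of $V$ that is independent of everything else.

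\begin{theorem}\label{thm:error}
Let $\tau>0$ and $T=T_\tau$.
\begin{enumerate}
\item[(a)] Let $f:C(K)\times K\to[0,\infty)$ be measurable, and continuous in its second argument. Then
\begin{multline*}
\PP\{Z(x)-Z^{(T)}(x)>f(Z^{(T)},x)\text{ for some }x\in K\}\\
=1-\EE\exp\bigg(-\EE_V\bigg\{\sup_{x\in K}\frac{V(x)}{Z^{(T)}(x)+f(Z^{(T)},x)}-S_\tau\bigg\}_+\bigg).
\end{multline*}
\item[(b)] The mean number of missed extremal functions is
\[
\EE M_\tau=\EE\,\EE_V\Big\{\sup_{x\in K}\frac{V(x)}{Z(x)}-S_\tau\Big\}_+ .
\]
\end{enumerate}
\end{theorem}

Since $S_\tau\ge\tau/\inf_K Z$, part (b) contains the upper bound of \cite[Proposition 5.5]{os} and its consequence, also noted there,
\begin{equation}\label{eq:upper}
\cP_\tau\le\EE M_\tau\le\EE\,\EE_V\sup_{x\in K}\frac{(V(x)-\tau)_+}{Z(x)}\le\kappa\Psi(\tau).
\end{equation}

\begin{remark}
Proposition~5.4 of \cite{os} states (a) with $\tau/\inf_K Z^{(T)}$ in place of $S_\tau$. That expression is an upper bound but not an identity, because $\Gamma_T$ may exceed $\tau/\inf_K Z^{(T)}$. For instance, let $K$ be a singleton, $\tau=1$, $f=0$, and let $V$ be $0$ or $2$ with equal probability. The algorithm stops at the first non-zero $V_j$ and is exact, in agreement with (a). The earlier expression equals $1-\EE e^{-\Gamma_T/4}=1/3$.
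\end{remark}

\subsection{Other stopping rules}

One may hope to do better by using the simulated functions more cleverly, or by exploiting the law of $V$. By a \emph{stopping rule} we mean any stopping time $T\ge1$ for the $\sigma$-fields $\mathcal G_n$ generated by $\Gamma_1,\dots,\Gamma_{n+1}$, $V_1,\dots,V_n$ and an independent randomization.

\begin{theorem}\label{thm:rules}
Every stopping rule with $\EE T<\infty$ satisfies
\[
\PP\{Z^{(T)}\ne Z\}\ \ge\ \tfrac13\Big[1-\exp\big\{-\tfrac13\Psi(9\,\EE T+9)\big\}\Big].
\]
\end{theorem}

Let $\cC_{\rm opt}(\eps)$ be the infimum of $\EE T$ over all stopping rules with error probability at most $\eps$, and let $\cC_{\rm thr}(\eps)$ be the infimum over the rules $T_\tau$. Put $\Psi^\leftarrow(y)=\inf\{\tau>0:\Psi(\tau)\le y\}$.

\begin{corollary}\label{cor:rules}
For every $V$ and $0<\eps\le1/12$,
\[
\tfrac19\Psi^\leftarrow(12\eps)-1\ \le\ \cC_{\rm opt}(\eps)\ \le\ \cC_{\rm thr}(\eps)\ \le\ \frac{\kappa}{1-\eps}\,\Psi^\leftarrow(\eps/\kappa).
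\]
\end{corollary}

Thus, for a given spectral process, threshold stopping is optimal up to factors in cost and in error that depend only on $\kappa$.

\section{Sharp results for Brown-Resnick processes}\label{sec:BR}

Let $W$ be a centered Gaussian process with variogram $\gamma(x,y)=\Var(W(x)-W(y))$. The Brown-Resnick process \cite{ksdh} has the spectral process $Y(x)=\exp\{W(x)-\Var(W(x))/2\}$. Throughout this section, $V$ is its sum-normalized version \eqref{eq:DM}. In both DM and EF, each spectral function costs one Gaussian vector.

\subsection{A threshold with a guarantee}

Our first result says when the DM algorithm may be stopped. It holds for arbitrary variograms and sites. We write $\Phi$ for the standard normal distribution function.

\begin{proposition}\label{prop:threshold}
Let $K=\{x_1,\dots,x_N\}$, $\gamma_{ij}=\gamma(x_i,x_j)$ and $0<\eps\le1/2$. For each $k$ choose a probability vector $(w_{kj})_{j\le N}$, and put
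\[
H_k=-\sum_jw_{kj}\log w_{kj},\qquad g_k=\sum_jw_{kj}\gamma_{kj},\qquad \sigma_k^2=g_k-\frac12\sum_{i,j}w_{ki}w_{kj}\gamma_{ij}.
\]
Then $\cP_\tau\le\eps$ for every
\begin{equation}\label{eq:tauhat}
\tau\ \ge\ \hat\tau=N\max_{k\le N}\exp\big\{\sigma_k\Phi^{-1}(1-\eps/N)+g_k/2-H_k\big\}.
\end{equation}
\end{proposition}

The choice $w_{kk}=1$ gives the exact algorithm, $\hat\tau=N$. The exponent is convex in the weights, so the best weights solve $N$ convex problems. Simple choices are already useful. Take the $501$ equidistant sites in $[-1,1]$ of the study in \cite{os}, with $\gamma(x,y)=2|x-y|$ and $\eps=0.01$. Uniform weights on $60$ consecutive sites, starting at $x_k$ and running towards the center, give $g_k=0.236$, $\sigma_k\approx0.395$ and $\hat\tau<48$.

\subsection{The error of the DM algorithm}

From now on we fix $d\ge1$, $s>0$ and $\alpha\in(0,2)$, and consider
\[
\gamma(x,y)=|(x-y)/s|^\alpha,\qquad K=\{0,\tfrac1m,\dots,1\}^d,\qquad N=(m+1)^d,\qquad m\ge1 .
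\]
Constants may depend on $d$, $s$ and $\alpha$, but not on $N$. Let $\kappa_\infty<\infty$ be the value of $\kappa$ for the whole cube $[0,1]^d$. Let $\mathcal R$ be the set of bounded, compactly supported probability densities on $\RR_+^d=[0,\infty)^d$, and put
\[
\Ent(\rho)=-\int\rho\log\rho,\qquad
Q(\rho)=\int|u|^\alpha\rho(u)\dd u-\frac12\iint|u-v|^\alpha\rho(u)\rho(v)\dd u\dd v,
\]
\[
J=\sup\Big\{\frac{\Ent(\rho)^2}{2Q(\rho)}:\ \rho\in\mathcal R,\ \Ent(\rho)>0\Big\}.
\]
We show in Lemma~\ref{lem:J} that $0<J<\infty$, and that $J=2$ for $d=\alpha=1$.

\begin{theorem}\label{thm:DM}
\begin{enumerate}
\item[(a)] If $\tau\to\infty$ and $N/\tau\to\infty$, then
\[
\log\cP_\tau\sim\log\Psi(\tau)\sim-Js^\alpha\tau^{\alpha/d}\qquad\text{and}\qquad\EE T_\tau\sim\kappa_\infty\tau .
\]
\item[(b)] There are $c,\tau_0>0$ such that $\cP_\tau\le\kappa\Psi(\tau)\le\exp(-c\tau^{\alpha/d})$ for all $N$ and all $\tau\ge\tau_0$.
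\item[(c)] For every $\lambda<1$ there is $C$ such that $\cP_\tau\ge\exp(-CN^{\alpha/d})$ for all $N$ and all $\tau\le\lambda N$.
\end{enumerate}
\end{theorem}

The orthant enters the definition of $J$ because the rate is attained by a narrow peak in a corner of the cube.

\subsection{Comparison with extremal functions}

The error of the EF algorithm decays much more slowly, however the sites are chosen.

\begin{theorem}\label{thm:EF}
For every $\beta>\alpha/(2d)$ there is $c>0$ such that $\cP_D\ge c|D|^{-\beta}$ for all $N$ and all $D\subset K$ with $1\le|D|\le12^{-d}N$.
\end{theorem}

Write $\cC_{\rm DM}(\eps)=\cC_{\rm thr}(\eps)$, $\cC_{\rm EF}(\eps)=\min\{|D|:\cP_D\le\eps\}$ and
\[
L(\eps)=\Big(\frac{\log(1/\eps)}{Js^\alpha}\Big)^{d/\alpha}.
\]

\begin{corollary}\label{cor:compare}
\begin{enumerate}
\item[(a)] If $\eps\to0$ and $N/L(\eps)\to\infty$, then
\[
\cC_{\rm DM}(\eps)\sim\kappa_\infty L(\eps)\qquad\text{and}\qquad\cC_{\rm opt}(\eps)\ge(\tfrac19-o(1))L(\eps).
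\]
If in addition $\log N=o(\log(1/\eps))$, the best weights in \eqref{eq:tauhat} give $\hat\tau\sim L(\eps)$.
\item[(b)] For every $0<b<2d/\alpha$ there is $c>0$ with $\cC_{\rm EF}(\eps)\ge\min\{12^{-d}N,c\eps^{-b}\}$ for all $N$ and $\eps\in(0,1)$.
\item[(c)] There are $\eps_0,c,C>0$ such that, for all $N$,
\[
\begin{aligned}
\cC_{\rm DM}(\eps)&<\cC_{\rm EF}(\eps)&&\text{if }\ \exp(-cN^{\alpha/d})\le\eps\le\eps_0,\\
\cC_{\rm DM}(\eps)&>\cC_{\rm EF}(\eps)&&\text{if }\ \eps<\exp(-CN^{\alpha/d}).
\end{aligned}
\]
\end{enumerate}
\end{corollary}

Table~\ref{tab} sets these costs beside those for exact simulation.

\begin{table}[ht]
\centering\small
\caption{Mean number of Gaussian vectors. The exact costs are from \cite{deo}. The last column refers to the regime of Corollary~\ref{cor:compare}(a).}\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Exact & Error probability $\eps$\\
\midrule
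DM, threshold stopping & $\kappa N$ & $\sim\kappa_\infty L(\eps)$\\
DM, any stopping rule & & $\ge(1/9-o(1))L(\eps)$\\
EF & $N$ & $\ge\min\{12^{-d}N,c\eps^{-b}\}$, $b<2d/\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For the models of Section~\ref{sec:BR}, the reversal observed in \cite{os} has a simple cause. The EF algorithm misses any extremal function that reaches the maximum only between the selected sites, and such functions occur with polynomial probability. The DM algorithm fails only through a function that is extremely peaked relative to its average, and these are stretched-exponentially rare. On fine grids, DM with a threshold such as \eqref{eq:tauhat} is therefore preferable to EF unless exactness is needed.

Our lower bounds concern the pathwise error probability used in \cite{os}, which dominates the total variation distance but need not equal it. They apply to stopping rules for a given spectral process and to EF on a fixed subset. They do not apply to algorithms of a different design, such as \cite{lbdm}. We have not proved an upper bound matching Theorem~\ref{thm:EF}, nor determined the best constant over all stopping rules. Section~\ref{sec:general} covers extremal-$t$ processes, but we have not computed the decay of $\Psi$ for them.

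\appendix
\section{Proofs}\label{app}

\subsection{General results}

The pairs $(\Gamma_j,V_j)$ form a Poisson process $\Pi$ with intensity $\mathrm dt\,\PP\{V\in\mathrm dv\}$. As in \cite{os}, we use the Slivnyak-Mecke equation: for measurable $F\ge0$,
\[
\EE\sum_{(t,v)\in\Pi}F(t,v,\Pi\setminus\{(t,v)\})=\int_0^\infty\EE\,\EE_VF(t,V,\Pi)\dd t .
\]
We abbreviate $S=S_\tau$. The process $Z^{[\tau]}$ is continuous as a uniform limit, and it is positive because $Z$ is. Hence $S<\infty$, and $S<t$ means that $Z^{[\tau]}(x)>\tau/t$ for all $x$. In other words,
\begin{equation}\label{eq:key}
S<t\iff\text{for each $x\in K$ there is $j$ with }\Gamma_j<t\text{ and }V_j(x)>\tau\Gamma_j/t .
\end{equation}
In particular, the event $\{S<t\}$ depends only on the points of $\Pi$ before time $t$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Taking $t=\Gamma_{n+1}$ in \eqref{eq:key} shows that $S<\Gamma_{n+1}$ is the stopping criterion at step $n$. Also $S\ge\Gamma_1$. Hence $T_\tau=|\{j:\Gamma_j\le S\}|$, and $\{T_\tau\le n\}=\{S<\Gamma_{n+1}\}$. The ratios $\Gamma_j/\Gamma_{n+1}$, $j\le n$, are uniform order statistics independent of the $V_j$, a fact used for a related purpose in \cite{osz}. So \eqref{eq:key} gives (a).

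For $\Gamma_{T_\tau}<t\le\Gamma_{T_\tau+1}$, the right-hand side of \eqref{eq:key} says that $t>\tau/\inf_KZ^{(T_\tau)}$. As $\Gamma_{T_\tau}\le S<\Gamma_{T_\tau+1}$, this gives the formula for $S$. Put $F(t)=\PP\{S\ge t\}$. The Slivnyak-Mecke equation yields $\EE T_\tau=\int_0^\infty F(t)\dd t=\EE S$.

By \eqref{eq:key}, $F(t)$ is the probability that a Poisson$(t)$ number of the independent sets in (a) fail to cover $K$. If two independent collections fail jointly, then each of them fails. Therefore
\begin{equation}\label{eq:nbu}
F(t+u)\le F(t)F(u),
\end{equation}
the ``new better than used'' property of reliability theory \cite{bp}. Since $F(t)\to0$, it follows that $\EE S<\infty$. This proves (b).

The lower bound in (c) follows from $Z^{[\tau]}\le Z$. For the upper bound, put $a=\psi(\tau)/\tau$ and condition on the points before time $t$. If $S\ge t$, there is an $x$ at which $V_j(x)/\Gamma_j\le\tau/t$ for all these points. The number of later points with $V_j(x)/\Gamma_j>\tau/t$ is Poisson with mean $\EE(tV(x)/\tau-t)_+\le at$. If there is none, then $Z(x)\le\tau/t$. Thus $\PP\{\tau/\inf_KZ\ge t\}\ge F(t)e^{-at}$, and
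\[
I:=\int_0^\infty F(t)e^{-at}\dd t\le\tau\kappa .
\]
By Fubini's theorem and \eqref{eq:nbu},
\[
\EE S-I=\int_0^\infty\!\!\int_0^\infty ae^{-at}F(t+u)\dd u\dd t\le aI\,\EE S .
\]
Hence $\EE S\le I/(1-aI)\le\tau\kappa/(1-\kappa\psi(\tau))$. If $V$ has constant paths, then $\kappa=1$, and $1/Z^{[\tau]}$ is exponential with rate $\EE\min(V,\tau)=1-\psi(\tau)$. So equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error} and of \eqref{eq:upper}]
By \eqref{eq:key}, $S$ is a stopping time for the right-continuous filtration of $\Pi$, and $Z^{(T)}$ is determined by the points up to time $S$. By the strong Markov property, the remaining points are conditionally Poisson on $(S,\infty)\times C(K)$. The event in (a) occurs if and only if one of them, say $(t,v)$, satisfies
\[
t<\sup_{x\in K}\frac{v(x)}{Z^{(T)}(x)+f(Z^{(T)},x)} .
\]
The conditional mean number of such points is the $\EE_V$ term in (a), which proves (a).

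A point $(t,v)\in\Pi$ is counted by $M_\tau$ if and only if $S<t$ and $v/t$ exceeds the maximum of the other functions somewhere. The first condition does not involve $(t,v)$ itself. So the Slivnyak-Mecke equation gives $\EE M_\tau=\int_0^\infty\PP\{S<t<\sup_KV/Z\}\dd t$ with $V$ independent of $\Pi$. This is (b).

If $Z^{(T)}\ne Z$, the two functions differ at a point of a fixed countable dense set. There the maximum is almost surely attained by a single function, so $M_\tau\ge1$. The rest of \eqref{eq:upper} follows from $S\ge\tau/Z(x)$ for all $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Given $\mathcal G_T$, the points with index at least $T+2$ are Poisson on $(\Gamma_{T+1},\infty)\times C(K)$. Hence the error probability is at least $\EE(1-e^{-\Lambda})$, where
\[
\Lambda=\EE_V\,\Delta(V),\qquad\Delta(v)=\big\{\sup_Kv/Z^{(T)}-\Gamma_{T+1}\big\}_+,
\]
with the convention $0/0=0$. Put $a=3(\EE T+1)$. Wald's identity gives $\EE\Gamma_{T+1}=\EE T+1$, so $\PP\{\Gamma_{T+1}>a\}\le1/3$. Fix a function $v$ with maximizer $x_v$. Then $\PP\{Z(x_v)>3\}\le1/3$. With probability at least $1/3$ we therefore have
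\[
\Delta(v)\ge\Delta_0(v):=(\|v\|_\infty-3a)_+/3 .
\]
Let $\Lambda'=\EE_V\min\{\Delta(V),\Delta_0(V)\}$ and $\lambda=\EE\Delta_0(V)=\Psi(3a)/3$. We may assume $\lambda>0$. Then $\Lambda'\le\min(\Lambda,\lambda)$, and $\EE\Lambda'\ge\lambda/3$ by Fubini's theorem. By concavity, $1-e^{-\Lambda'}\ge(1-e^{-\lambda})\Lambda'/\lambda$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
A rule with error probability at most $\eps\le1/12$ has
\[
\Psi(9\,\EE T+9)\le-3\log(1-3\eps)\le12\eps,
\]
which gives the lower bound. For the upper bound take $\tau=\Psi^\leftarrow(\eps/\kappa)$. It is positive, since $\Psi$ is continuous and $\Psi(0)\ge1$. Then $\kappa\psi(\tau)\le\kappa\Psi(\tau)\le\eps$, and \eqref{eq:upper} and Theorem~\ref{thm:cost}(c) apply.
\end{proof}

\subsection{Brown-Resnick processes}

We repeatedly use Jensen's inequality in the following form, for a probability vector $w$ with entropy $H(w)=-\sum_jw_j\log w_j$:
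\begin{equation}\label{eq:jensen}
\log\sum_jy_j\ge H(w)+\sum_jw_j\log y_j .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Write $Y_k=Y(x_k)$. Since $\EE\{1/Z(x)\}=1$, the relations \eqref{eq:upper} and \eqref{eq:DM} give
\[
\cP_\tau\le\sum_k\EE(V(x_k)-\tau)_+=\sum_k\EE(Y_k-\tau\bar Y)_+\le\sum_k\EE\{Y_k;\,\tau\bar Y<Y_k\}.
\]
By \eqref{eq:jensen},
\[
\log(\tau\bar Y/Y_k)\ge\log(\tau/N)+H_k+\sum_jw_{kj}\log(Y_j/Y_k).
\]
Under the probability measure $Y_k\,\mathrm d\PP$, the right-hand side is Gaussian with variance $\sigma_k^2$ and mean $\log(\tau/N)+H_k-g_k/2$. For $\tau\ge\hat\tau$ this mean is at least $\sigma_k\Phi^{-1}(1-\eps/N)$. So each summand is at most $\eps/N$.
\end{proof}

For the remaining proofs, let $B$ be the continuous centered Gaussian field on $\RR^d$ with $B(0)=0$ and variogram $|u-v|^\alpha$, and take $W=s^{-\alpha/2}B$. Then $Y(0)=1$, and $Q(\rho)$ is the variance of $\int B\rho$. Let $\cH$ be the Cameron-Martin space of $B$. We need four standard facts \cite{at,bog}, in which $p,q>1$ are conjugate exponents.

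\begin{enumerate}
\item[(G1)] For $h\in\cH$ we have $|h(u)-h(v)|\le\|h\|_\cH|u-v|^{\alpha/2}$ and $\|h(\cdot/\delta)\|_\cH=\delta^{-\alpha/2}\|h\|_\cH$. By the spectral representation of $B$, each $\chi\in C_c^\infty(\RR^d)$ satisfies $\chi-\chi(0)\in\cH$, with squared norm proportional to $\int|\hat\chi(\xi)|^2|\xi|^{d+\alpha}\dd\xi$. Hence, on any cube containing $0$, the support of $B$ consists of all continuous functions vanishing at $0$.
\item[(G2)] The Cameron-Martin formula and H\"older's inequality give, for $h\in\cH$ and measurable $A$,
\[
\PP\{W\in A\}\ge\PP\{W+h\in A\}^p\exp(-qs^\alpha\|h\|_\cH^2/2).
\]
\item[(G3)] A bounded centered Gaussian process $X$ with variances at most $\sigma^2$ satisfies the Borell-TIS inequality $\PP\{\sup X>\EE\sup X+u\}\le\exp(-u^2/(2\sigma^2))$ for $u>0$. In particular, the suprema of $Y$ and $1/Y$ over $[0,1]^d$ have all moments.
\item[(G4)] If $R>0$ has all moments, H\"older's inequality gives $\EE\{R;A\}\le C_p\PP(A)^{1/p}$ and $\EE\{1/R;A\}\ge c_p\PP(A)^p$ for all events $A$.
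\end{enumerate}

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(a)] For each $a>1$ there is $g\in\cH$ with $\sum_{u\in\ZZ_+^d}e^{g(u)}\le a$.
\item[(b)] We have $0<J<\infty$, and there is $h\in\cH$ with $\|h\|_\cH^2\le2J$ and $\int_{\RR_+^d}e^h\le1$.
\item[(c)] If $d=\alpha=1$, then $J=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf 1=(1,\dots,1)$ and
\[
k(u)=\EE\{B(u)B(\mathbf 1)\}=\tfrac12(|u|^\alpha+|\mathbf 1|^\alpha-|u-\mathbf 1|^\alpha).
\]
On $\RR_+^d\setminus\{0\}$ we have $|u-\mathbf 1|^2<|u|^2+|\mathbf 1|^2$, so $k>0$ there. If moreover $\sum_iu_i\ge d/2$, then $|u-\mathbf 1|\le|u|$ and $k(u)\ge1/2$. By (G1), the series $k_0=\sum_{j\ge0}k(2^{-j}\cdot)$ converges in $\cH$. On $\RR_+^d\setminus\{0\}$ it is positive and at least $\frac12\log_2(2\sum_iu_i/d)$. By dominated convergence, as $A\to\infty$,
\[
\sum_{u\in\ZZ_+^d}e^{-Ak_0(u)}\to1\qquad\text{and}\qquad\int_{\RR_+^d}e^{-Ak_0}\to0 .
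\]
This proves (a) and shows that some $h\in\cH$ has $\int_{\RR_+^d}e^h\le1$. For any such $h$ and any $\rho\in\mathcal R$, the Jensen and Cauchy-Schwarz inequalities give
\[
\Ent(\rho)\le-\int h\rho\le\|h\|_\cH\sqrt{Q(\rho)}.
\]
Thus $J\le\|h\|_\cH^2/2<\infty$. Densities of positive entropy exist, so $J>0$.

The function $(h,\rho)\mapsto\Ent(\rho)+\int h\rho$ is affine and weakly continuous in $h$, and concave in $\rho$ on the convex set $\mathcal R$. The ball $\{\|h\|_\cH^2\le2J\}$ is convex and weakly compact. Under these conditions Fan's minimax theorem \cite{fan} allows us to exchange the minimum over the ball and the supremum over $\mathcal R$:
\[
\min_h\sup_\rho\Big\{\Ent(\rho)+\int h\rho\Big\}=\sup_\rho\big\{\Ent(\rho)-\sqrt{2JQ(\rho)}\big\}\le0 .
\]
Take a minimizer $h$, and $\rho$ proportional to $e^h$ on $[0,R]^d$. We obtain $\int_{[0,R]^d}e^h\le1$ for all $R$, which proves (b).

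If $d=\alpha=1$, the function $h(u)=-2\log(1+u_+)$ has $\int_0^\infty e^h=1$ and $\|h\|_\cH^2=\int h'^2=4$. So $J\le2$. For $\rho$ proportional to $(1+u)^{-2}$ on $[0,R]$, we have $\Ent(\rho)\to2$ and $Q(\rho)=\int_0^\infty(\int_u^\infty\rho)^2\dd u\to1$ as $R\to\infty$. So $J\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DM}]
\emph{Step 1: upper bounds.} By \eqref{eq:DM} and (G4), uniformly in $N$,
\begin{equation}\label{eq:psi}
\Psi(\tau)=\EE(\max_KY-\tau\bar Y)_+\le C_p\,\PP\{\max_KY>\tau\bar Y\}^{1/p}.
\end{equation}
The probability vanishes for $\tau\ge N$, so let $\tau<N$. In this step, $o(1)$ refers to $\tau\to\infty$, uniformly in such $N$ and in $x\in K$. Put $\delta=\tau^{-1/d}$ and $\Delta=1/(m\delta)\le2$.

Fix $\rho\in\mathcal R$ with $\Ent(\rho)>0$. For $u\in\Delta\ZZ_+^d$, let $w(u)$ be its mass on $u+[0,\Delta)^d$. Averaging a density over cells does not decrease its entropy, so $H(w)\ge\Ent(\rho)-d\log\Delta$. Since $\tau\Delta^{-d}=m^d$,
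\begin{equation}\label{eq:entropy}
\log(\tau/N)+H(w)\ge\Ent(\rho)+\log(m^d/N)=\Ent(\rho)-o(1).
\end{equation}
For $x\in K$, let $R_x$ be the diagonal matrix with $i$th entry $1$ if $x_i\le1/2$ and $-1$ otherwise. For large $\tau$, the points $x+\delta R_xu$ with $w(u)>0$ lie in $K$ and within distance $C\delta$ of $x$. Define
\[
X(x)=W(x)-\sum_uw(u)W(x+\delta R_xu).
\]
By \eqref{eq:jensen}, \eqref{eq:entropy} and the uniform continuity of $\Var\,W$ on the cube,
\[
Y(x)>\tau\bar Y\quad\Longrightarrow\quad X(x)>\Ent(\rho)-o(1).
\]
The increments of $W$ are stationary, isotropic and self-similar. Hence
\[
\Var\,X(x)=(\delta/s)^\alpha Q_\Delta,\qquad Q_\Delta=\Var\Big(\sum_uw(u)B(u)\Big).
\]
Here $Q_\Delta$ is bounded, and $Q_\Delta\to Q(\rho)$ as $\Delta\to0$. Furthermore, $\EE\max_KX$ is at most the expected modulus of continuity of $W$ on the cube at scale $C\delta$, which is $o(1)$. Now (G3) gives
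\[
\PP\{\max_KY>\tau\bar Y\}\le\exp\Big(-\frac{(\Ent(\rho)-o(1))^2}{2Q_\Delta}\,s^\alpha\tau^{\alpha/d}\Big).
\]
Together with \eqref{eq:psi}, \eqref{eq:upper} and $\kappa\le\kappa_\infty$, this proves (b). In the regime of (a) we have $\Delta\to0$. Optimizing over $\rho$ and letting $p\downarrow1$ then gives
\begin{equation}\label{eq:limsup}
\limsup\tau^{-\alpha/d}\log\Psi(\tau)\le-Js^\alpha .
\end{equation}

\emph{Step 2: a peak causes an error.} Fix $a>1$ and let $\tau\ge1$. By (G1), the event that $a^{-1/2}\le Y\le a^{1/2}$ on the whole cube has positive probability. By \eqref{eq:DM}, the probability that $a^{-1}\le V\le a$ on $K$ is thus bounded below uniformly in $N$. Suppose that
\[
a^{-1}\le V_1\le a,\qquad V_2(0)>a^3\tau,\qquad\frac1{a^2\tau}<\frac{\Gamma_1}{\Gamma_2}<\frac1{a\tau}.
\]
Then $T_\tau=1$ and $V_2(0)/\Gamma_2>a/\Gamma_1\ge Z^{(1)}(0)$, so an error occurs. The three events are independent, and $\Gamma_1/\Gamma_2$ is uniform. Also $\PP\{V(0)>a^3\tau\}=\EE\{\bar Y;\,a^3\tau\bar Y<1\}$. So (G4) yields
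\begin{equation}\label{eq:lower}
\cP_\tau\ge c_{a,p}\,\tau^{-1}\,\PP\{a^3\tau\bar Y<1\}^p .
\end{equation}

\emph{Step 3: the probability of a peak.} Consider the regime of (a), and take $h$ from Lemma~\ref{lem:J}(b). Now put $\delta=(a^5\tau)^{-1/d}$ and $\Delta=1/(m\delta)\to0$. By (G1), $h$ varies by at most $\|h\|_\cH(\sqrt d\Delta)^{\alpha/2}=o(1)$ on each cell $u+[0,\Delta)^d$. Hence, eventually,
\[
\frac1N\sum_{x\in K}e^{h(x/\delta)}\le\frac{1+o(1)}{N\Delta^d}\int_{\RR_+^d}e^h\le(1+o(1))\,\delta^d\le\frac1{a^4\tau}.
\]
The left-hand side is the mean of $\bar Y$ after $W$ has been replaced by $W+h(\cdot/\delta)$. By Markov's inequality, the shifted field satisfies $a^3\tau\bar Y<1$ with probability at least $1-1/a$. So (G2), applied with conjugate exponents $p',q'$, gives
\[
\PP\{a^3\tau\bar Y<1\}\ge(1-1/a)^{p'}\exp\{-q'Js^\alpha(a^5\tau)^{\alpha/d}\}.
\]
Insert this in \eqref{eq:lower} and let $a,p,q'\downarrow1$. We obtain $\liminf\tau^{-\alpha/d}\log\cP_\tau\ge-Js^\alpha$. With \eqref{eq:limsup} and $\cP_\tau\le\kappa_\infty\Psi(\tau)$, this proves both logarithmic asymptotics. As $m\to\infty$, we have $\kappa\to\kappa_\infty$ by continuity of $Z$ and dominated convergence. Since $\psi(\tau)\to0$, Theorem~\ref{thm:cost}(c) completes the proof of (a).

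\emph{Step 4: proof of (c).} By monotonicity we may assume $\lambda\ge1/2$ and $\tau=\lambda N\ge1$. Choose $a>1$ with $a^5\lambda\le1$, and take $g$ from Lemma~\ref{lem:J}(a). After a shift of $W$ by $g(m\,\cdot)$, the sum $N\bar Y$ has mean at most $a$. So it is smaller than $a^2$ with probability at least $1-1/a$, and on this event $a^3\tau\bar Y<1$. The shift has squared norm $m^\alpha\|g\|_\cH^2$. Now (G2) and \eqref{eq:lower} give (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EF}]
Let $n=|D|$. We add $0$ to $D$, which can only decrease $\cP_D$. The law of the collection of Poisson functions does not depend on the spectral process, so we may take them to be $\varphi_j=Y_j/\Gamma_j$. Put $X=\log(Y_2/Y_1)=W_2-W_1$, which has the law of $\sqrt2\,W$. Let $x^*$ be its almost surely unique maximizer on $K$, and let $G=X(x^*)-\max_DX$. Note that $\max_DX\ge X(0)=0$.

\emph{Step 1: a gap causes an error.} The variable $E=\log(\Gamma_2/\Gamma_1)$ is standard exponential and independent of $\Gamma_2$. Given $Y_1$ and $Y_2$, it falls in $(\max_DX,X(x^*))$ with probability at least $Ge^{-X(x^*)}$. In that case $\varphi_2<\varphi_1$ on $D$, while $\varphi_2(x^*)>\varphi_1(x^*)$. Given also $\Gamma_1$ and $\Gamma_2$, all $\varphi_j(x^*)$ with $j\ge3$ are smaller than $\varphi_2(x^*)$ with probability at least $\exp(-\Gamma_2/Y_2(x^*))$. If both events occur, then $Z^D(x^*)<Z(x^*)$. Integrating over $\Gamma_2$ and using (G4), we get for every $t>0$
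\begin{equation}\label{eq:gap}
\cP_D\ge\EE\big\{Ge^{-X(x^*)}(1+1/Y_2(x^*))^{-2}\big\}\ge c_p\,t\,\PP\{G\ge t\}^p .
\end{equation}

\emph{Step 2: the maximizer is spread out.} We use stationarity of increments in the manner of Molchan \cite{molchan}. Let $\pi_m$ be the probability that $X<0$ at all non-zero points of $m^{-1}\ZZ^d\cap[-1,1]^d$. Since $K-x\subset[-1,1]^d$, we have $\PP\{x^*=x\}\ge\pi_m$ for each $x\in K$.

By (G1), the event that $X<0$ on $[-2,2]^d\setminus(-1,1)^d$ has a probability $c>0$. On this event, the maximizer $y$ of $X$ over $m^{-1}\ZZ^d\cap[-2,2]^d$ lies in $(-1,1)^d$, and $X(y)$ exceeds all other lattice values in $y+[-1,1]^d$. There are at most $2^dN$ candidates for $y$, so $c\le2^dN\pi_m$. Thus
\begin{equation}\label{eq:spread}
\PP\{x^*=x\}\ge c\,2^{-d}/N,\qquad x\in K .
\end{equation}

\emph{Step 3: creating a gap.} Let $\ell=\lfloor\frac13(N/(4n))^{1/d}\rfloor\ge1$ and $r=\ell/m\ge\frac16(4n)^{-1/d}$. Divide $K$ into cubical blocks with $\ell$ sites per side, where the last block in each direction may be shorter. There are at most $Cn$ blocks. Call a block \emph{good} if neither it nor any of its at most $3^d-1$ neighbors meets $D$. The other blocks contain at most $(n+1)3^d\ell^d\le N/2$ sites. By \eqref{eq:spread}, $x^*$ lies in a good block with probability bounded below.

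Fix a smooth $\chi:\RR^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For a good block $A$ with lowest corner $y$, put $h_A=r^{\alpha/2}\chi((\cdot-y)/r)$. This function vanishes on $D$, in particular at $0$, and it takes its maximal value $r^{\alpha/2}$ everywhere on $A$. By (G1), its norm in $\cH$ is a constant.

If $x^*\in A$, then $X+h_A$ has the same maximizer as $X$, and its gap is at least $r^{\alpha/2}$. So (G2), applied to $X/\sqrt2$, gives
\[
\PP\{x^*\in A,\ G\ge r^{\alpha/2}\}\ge c_p\,\PP\{x^*\in A\}^p .
\]
Summing over the good blocks and using the convexity of $u\mapsto u^p$, we find $\PP\{G\ge r^{\alpha/2}\}\ge c_p\,n^{1-p}$. With \eqref{eq:gap},
\[
\cP_D\ge c_p\,n^{-\alpha/(2d)-p(p-1)} .
\]
It remains to take $p$ close to $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
(a) Fix $\zeta\in(0,1)$. By Theorem~\ref{thm:DM}(a), eventually $\cP_\tau\le\eps$ at $\tau=(1+\zeta)L(\eps)$, whereas $\cP_\tau>\eps$ and $\Psi(\tau)>12\eps$ at $\tau=(1-\zeta)L(\eps)$. The first two claims follow from monotonicity in $\tau$, from $\EE T_\tau\sim\kappa_\infty\tau$ and from Corollary~\ref{cor:rules}. By Proposition~\ref{prop:threshold}, the same argument shows that $\hat\tau\ge(1-o(1))L(\eps)$.

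For the converse inequality, let $\tau=(1+\zeta)L(\eps)$ and choose $\rho$ with
\[
(1+\zeta)^{\alpha/d}\,\frac{\Ent(\rho)^2}{2Q(\rho)}>J .
\]
In \eqref{eq:tauhat}, give weight $w(u)$ to the site $x_k+\delta R_{x_k}u$, as in Step~1 of the proof of Theorem~\ref{thm:DM}. Then $g_k=o(1)$ and $\sigma_k^2=s^{-\alpha}\tau^{-\alpha/d}(Q(\rho)+o(1))$. Also
\[
\Phi^{-1}(1-\eps/N)^2\le2\log(N/\eps)\sim2Js^\alpha L(\eps)^{\alpha/d}.
\]
Hence $\limsup\sigma_k\Phi^{-1}(1-\eps/N)<\Ent(\rho)$, uniformly in $k$. By \eqref{eq:entropy}, $\hat\tau\le\tau$ eventually.

(b) This is Theorem~\ref{thm:EF} with $\beta=1/b$.

(c) Theorems~\ref{thm:DM}(b) and \ref{thm:cost}(c) give $\cC_{\rm DM}(\eps)\le C'(\log(1/\eps))^{d/\alpha}$ for all $N$ and all small $\eps$. In the stated range, this is smaller than the bound in (b), provided that $\eps_0$ and $c$ are small enough.

For the second inequality, note that $\kappa\ge\kappa_0:=\EE\{1/\min(Z(0),Z(\mathbf 1))\}>1$, because $Z(0)\ne Z(\mathbf 1)$ with positive probability. Choose $\lambda\in(1/\kappa_0,1)$ and take $C$ from Theorem~\ref{thm:DM}(c). If $\eps<\exp(-CN^{\alpha/d})$, every threshold with $\cP_\tau\le\eps$ exceeds $\lambda N$. Therefore $\cC_{\rm DM}(\eps)\ge\kappa_0\lambda N>N\ge\cC_{\rm EF}(\eps)$.
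\end{proof}

\end{document}
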